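\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\inpr}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem*{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[A short analysis of the projective method of multipliers]{A short proof of convergence and complexity for the projective method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{49M29, 90C25, 65K05, 68Q25}
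\keywords{Convex programming, projective splitting, method of multipliers, ergodic complexity.}

\begin{abstract}
We give a short proof of Pent\'on Machado's theorems on the projective method of multipliers: global convergence, the pointwise $\mathcal{O}(1/\sqrt{k})$ bound and the ergodic $\mathcal{O}(1/k)$ bound. The proof rests on one algebraic identity, applied once at a solution and once at the mean of the iterates. The hypotheses are unchanged, and one of the stated constants is improved.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many models in imaging and sparse recovery minimize a sum of two convex terms whose arguments are tied by a linear equation. They take the form
\begin{equation}
\label{eq:problem}
\min_{u\in\R^{m_1},\,v\in\R^{m_2}}\set{f(u)+g(v)\,:\,Mu+Cv=d},
\end{equation}
with $f$ and $g$ proper, closed and convex, $M$ and $C$ linear maps into $\R^n$, and $d\in\R^n$.

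Algorithms that treat $f$ and $g$ separately can be obtained by splitting the dual of \eqref{eq:problem}. Douglas--Rachford splitting leads in this way to the alternating direction method of multipliers \cite{Gabay}. Starting instead from the projective splitting of Eckstein and Svaiter \cite{ES}, Pent\'on Machado \cite{PMM} obtained the \emph{Projective Method of Multipliers} (PMM). The main results of \cite{PMM} are its convergence (Theorem 3.1 there) and bounds on its Karush--Kuhn--Tucker (KKT) residuals, of order $1/\sqrt k$ for the best iterate (Theorem 4.1) and $1/k$ for the ergodic means (Theorem 4.2). These error measures follow the work of Monteiro and Svaiter \cite{MS}. Bounds of the same kind were later proved for the whole Eckstein--Svaiter family \cite{PSM} and for inexact projective methods \cite{PSM,Sicre,MaSi}. Johnstone and Eckstein \cite{JE} obtained rates for function values and, under stronger assumptions, for the iterates.

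The closest earlier proofs are those of \cite{PMM} and \cite{PSM}. They take convergence from \cite{ES}, and their longest part is the bound on the ergodic $\epsilon$-subgradient errors. There, the errors are first expressed through the affine separators of \cite{ES}. A distance identity is then derived for an arbitrary test point and evaluated at a mean of subproblem outputs. The distance from that mean to the starting point must be controlled in turn, which takes a second lower bound on the separators and a second summation. See \cite[Lemma 4.2 and Theorem 4.2]{PMM} and \cite[Lemmas 3.3, 3.5, 4.1 and Theorem 3.2]{PSM}.

Our purpose is to prove all three theorems of \cite{PMM} without these steps and without the convergence theory of \cite{ES}. We observe that the current point and the residual are \emph{fixed affine functions} of the output of the two subproblems. These functions satisfy a quadratic identity (Lemma \ref{lem:identity}) at every pair of arguments, whether or not the algorithm can produce them. Comparing an iterate with a solution gives the descent inequality. Comparing it with the ergodic mean bounds the $\epsilon$-errors by quantities that the descent inequality already controls. The chain of estimates described above is thereby replaced by the single computation \eqref{eq:main}, which also removes a factor $\max\{\lambda^2,\lambda^{-2}\}$ from the stated bound, $\lambda$ being the penalty parameter.

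Several ingredients are not new. The Fej\'er argument is the usual one for projection methods \cite{ES}, the lower bound on the stepsize is that of \cite{PMM}, and the telescoping of the averaged residual appears in \cite{MS,PMM}. Lemma \ref{lem:transport} is a case of the transportation formula \cite{BSS}. We prove each of them below. Our viewpoint is also indebted to the description of projective splitting by resolvents with nonsymmetric kernels, due to Giselsson \cite{Gis}, B\`ui and Combettes \cite{BC}, and B\`ui \cite{Bui}. In that language Lemma \ref{lem:identity} is the computation showing that a Yosida-type regularization (cf.\ \cite{GV}) is cocoercive. The step we have not found in earlier analyses of projective splitting is its use at the ergodic mean.

Section \ref{sec:prelim} lists the textbook facts on which we rely. Section \ref{sec:pmm} states the method and proves the identity and the convergence theorem. Section \ref{sec:complexity} contains the complexity bounds, and Section \ref{sec:app} evaluates them for the test problems of \cite{PMM}. Our three theorems carry the same numbers as their counterparts in \cite{PMM}.

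\subsection{Notation}
All spaces are Euclidean, and products carry the norm $\norm{(z,w)}^2=\norm{z}^2+\norm{w}^2$. We write $A^\ast$ for the adjoint of a linear map, $\theta^\ast$ for the Fenchel conjugate of a function, and $\ri$ for the relative interior.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Facts on convex functions}
For $\epsilon\geq0$, the relation $a\in\partial_\epsilon\theta(x)$ means that $\theta(x')\geq\theta(x)+\inpr{a}{x'-x}-\epsilon$ for all $x'$. The subdifferential is $\partial\theta=\partial_0\theta$. Adding two subgradient inequalities shows that it is \emph{monotone}: $\inpr{x-x'}{a-a'}\geq0$ whenever $a\in\partial\theta(x)$ and $a'\in\partial\theta(x')$. The following facts are contained in \cite[Theorems 12.2, 23.5, 23.8, 23.9, 24.4 and 31.5]{Rock}.

\begin{proposition}
\label{prop:facts}
Let $\theta$ be a proper closed convex function.
\begin{itemize}
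\item[(a)] The graph of $\partial\theta$ is closed, $\theta^\ast$ is proper, closed and convex, and $\partial\theta^\ast=(\partial\theta)^{-1}$.
\item[(b)] If $q$ is finite, convex and differentiable, then $\partial(\theta+q)=\partial\theta+\nabla q$.
\item[(c)] If $A$ is linear and $\range A$ meets $\ri(\dom\theta)$, then $\theta\circ A$ is proper, closed and convex, and $\partial(\theta\circ A)(x)=A^\ast\partial\theta(Ax)$.
\item[(d)] For $\lambda>0$, the operator $I+\lambda\partial\theta$ is onto.
\end{itemize}
\end{proposition}

\subsection{Lagrangian duality}
The Lagrangian of \eqref{eq:problem} is $L(u,v,z)=f(u)+g(v)+\inpr{Mu+Cv-d}{z}$, and the dual problem consists in minimizing $h_1+h_2$, where
\[
h_1(z)=f^\ast(-M^\ast z),\qquad h_2(z)=g^\ast(-C^\ast z)+\inpr{d}{z}.
\]
The saddle points of $L$ are the solutions $(u^\ast,v^\ast,z^\ast)$ of the KKT system
\begin{equation}
\label{eq:kkt}
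Mu^\ast+Cv^\ast=d,\qquad -M^\ast z^\ast\in\partial f(u^\ast),\qquad -C^\ast z^\ast\in\partial g(v^\ast).
\end{equation}
For any of them, $(u^\ast,v^\ast)$ solves \eqref{eq:problem} and $z^\ast$ solves the dual problem. We work under the standing assumptions of \cite{PMM}:
\begin{itemize}
\item[(A.1)] $L$ has a saddle point;
\item[(A.2)] $\ri(\dom f^\ast)\cap\range M^\ast\neq\emptyset$;
\item[(A.3)] $\ri(\dom g^\ast)\cap\range C^\ast\neq\emptyset$.
\end{itemize}
By A.2, A.3 and Proposition \ref{prop:facts}(a)--(c), the functions $h_1$ and $h_2$ are proper, closed and convex, with
\begin{equation}
\label{eq:dh}
\begin{aligned}
\partial h_1(z)&=\set{-Mu\,:\,-M^\ast z\in\partial f(u)},\\
\partial h_2(z)&=\set{d-Cv\,:\,-C^\ast z\in\partial g(v)}.
\end{aligned}
\end{equation}
Hence the \emph{extended solution set} of \cite{ES,PMM} is
\begin{equation}
\label{eq:S}
\begin{aligned}
S_e&:=\set{(z,w)\,:\,-w\in\partial h_1(z),\ w\in\partial h_2(z)}\\
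&\phantom{:}=\set{(z^\ast,Mu^\ast)\,:\,(u^\ast,v^\ast,z^\ast)\text{ satisfies \eqref{eq:kkt}}}.
\end{aligned}
\end{equation}
The first description shows that $S_e$ is closed, and the second that it is nonempty.

\section{The Projective Method of Multipliers}
\label{sec:pmm}

We recall the method of \cite{PMM}.

\begin{algorithm}[\textbf{PMM}]
Fix $(z_0,w_0)\in\R^n\times\R^n$, $\lambda>0$ and $\ov\rho\in[0,1)$. Iteration $k\geq1$ has three steps.
\begin{itemize}
\item[1.] Find
\begin{align*}
v_k&\in\argmin_v\ g(v)+\inpr{z_{k-1}+\lambda w_{k-1}}{Cv-d}+\tfrac\lambda2\norm{Cv-d}^2,\\
u_k&\in\argmin_u\ f(u)+\inpr{z_{k-1}+\lambda(Cv_k-d)}{Mu}+\tfrac\lambda2\norm{Mu}^2.
\end{align*}
\item[2.] Stop if $Mu_k+Cv_k=d$ and $Mu_k=w_{k-1}$. If not, let
\[
\gamma_k=\frac{\lambda\norm{Cv_k-d+w_{k-1}}^2+\lambda\inpr{d-Cv_k-Mu_k}{w_{k-1}-Mu_k}}{\norm{Mu_k+Cv_k-d}^2+\lambda^2\norm{Mu_k-w_{k-1}}^2}.
\]
\item[3.] With any $\rho_k\in[1-\ov\rho,1+\ov\rho]$, let
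\[
z_k=z_{k-1}+\rho_k\gamma_k(Mu_k+Cv_k-d),\qquad w_k=w_{k-1}-\rho_k\gamma_k\lambda(w_{k-1}-Mu_k).
\]
\end{itemize}
\end{algorithm}

The multiplier estimates attached to the two subproblems are
\begin{equation}
\label{eq:xy}
x_k=z_{k-1}+\lambda(w_{k-1}+Cv_k-d),\qquad y_k=z_{k-1}+\lambda(Mu_k+Cv_k-d).
\end{equation}
By Proposition \ref{prop:facts}(b), step 1 is equivalent to
\begin{equation}
\label{eq:incl}
-C^\ast x_k\in\partial g(v_k),\qquad -M^\ast y_k\in\partial f(u_k).
\end{equation}
This step can always be carried out. Proposition \ref{prop:facts}(d) and \eqref{eq:dh} give $x$ and $v$ with $x+\lambda(d-Cv)=z_{k-1}+\lambda w_{k-1}$ and $-C^\ast x\in\partial g(v)$, so we may take $v_k=v$. The same argument with $h_1$ and the point $z_{k-1}+\lambda(Cv_k-d)$ provides $u_k$.

If the method stops, then $x_k=y_k$ and $(u_k,v_k,x_k)$ satisfies \eqref{eq:kkt}. As in \cite{PMM}, we suppose from now on that it does not stop. For a finite run, the estimates below hold for all completed iterations.

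For an arbitrary $\xi=(u,v,x,y)\in\R^{m_1}\times\R^{m_2}\times\R^n\times\R^n$, define the affine maps
\[
E(\xi)=(r,s):=(d-Mu-Cv,\ x-y),\qquad P(\xi):=(y+\lambda r,\ Mu+s/\lambda),
\]
and the quadratic forms
\[
B(\xi):=\inpr{u}{-M^\ast y}+\inpr{v}{-C^\ast x},\qquad
Q(r,s):=\lambda\norm{r}^2-\inpr{r}{s}+\tfrac1\lambda\norm{s}^2.
\]
Since $2\inpr{r}{s}\leq\lambda\norm r^2+\norm s^2/\lambda$, we have
\begin{equation}
\label{eq:Q}
Q(r,s)\geq\frac\tau2\norm{(r,s)}^2,\qquad\text{where }\tau:=\min\set{\lambda,1/\lambda}.
\end{equation}

Put $\xi_k=(u_k,v_k,x_k,y_k)$, $p_k=(z_k,w_k)$ and $t_k=\rho_k\gamma_k$, and let $e_k=(r_k,s_k)=E(\xi_k)$ be the KKT residual. From \eqref{eq:xy} we get $y_k=z_{k-1}-\lambda r_k$ and $s_k=\lambda(w_{k-1}-Mu_k)$. In particular, the numerator of $\gamma_k$ is $\lambda\norm{s_k/\lambda-r_k}^2+\inpr{r_k}{s_k}=Q(e_k)$. The PMM therefore satisfies
\begin{equation}
\label{eq:compact}
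p_{k-1}=P(\xi_k),\qquad p_k=p_{k-1}-t_ke_k,\qquad \gamma_k=\frac{Q(e_k)}{\norm{e_k}^2}\geq\frac\tau2.
\end{equation}

Here is the identity on which the analysis rests.

\begin{lemma}
\label{lem:identity}
For all $\xi$ and $\xi'$,
\[
\inpr{P(\xi)-P(\xi')}{E(\xi)-E(\xi')}=B(\xi-\xi')+Q\bigl(E(\xi)-E(\xi')\bigr).
\]
\end{lemma}

\begin{proof}
Write $\xi-\xi'=(u,v,x,y)$ and $E(\xi)-E(\xi')=(r,s)$, so that $r=-Mu-Cv$ and $s=x-y$. Then
\[
P(\xi)-P(\xi')=(y+\lambda r,\ Mu+s/\lambda)=(y,\,-Cv)+(\lambda r,\ s/\lambda-r).
\]
The inner product of the first summand with $(r,s)$ is $-\inpr{y}{Mu}-\inpr{Cv}{x}=B(\xi-\xi')$. That of the second is $Q(r,s)$.
\end{proof}

We first apply the lemma with $\xi'$ a solution.

\begin{proposition}
\label{prop:descent}
Let $p^\ast\in S_e$ and $\sigma_k=\inpr{p_{k-1}-p^\ast}{e_k}$. Then $\sigma_k\geq0$, the sequence $\{\norm{p_k-p^\ast}\}_{k\geq0}$ is nonincreasing, and
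\begin{equation}
\label{eq:sum}
\frac{(1-\ov\rho)\tau^2}{4}\sum_{j=1}^k\norm{e_j}^2\ \leq\ \sum_{j=1}^kt_j\sigma_j\ \leq\ \frac{\norm{p_0-p^\ast}^2}{1-\ov\rho}\qquad\text{for all }k\geq1.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:S}, $p^\ast=(z^\ast,Mu^\ast)$ for some solution $(u^\ast,v^\ast,z^\ast)$ of \eqref{eq:kkt}. The point $\xi^\ast=(u^\ast,v^\ast,z^\ast,z^\ast)$ has $E(\xi^\ast)=0$ and $P(\xi^\ast)=p^\ast$. Moreover, $B(\xi_k-\xi^\ast)\geq0$ by \eqref{eq:kkt}, \eqref{eq:incl} and the monotonicity of $\partial f$ and $\partial g$. Lemma \ref{lem:identity} thus gives $\sigma_k\geq Q(e_k)=\gamma_k\norm{e_k}^2$. Consequently,
\begin{equation}
\label{eq:fejer}
\norm{p_{k-1}-p^\ast}^2-\norm{p_k-p^\ast}^2=2t_k\sigma_k-t_k^2\norm{e_k}^2\geq(2-\rho_k)t_k\sigma_k\geq(1-\ov\rho)t_k\sigma_k.
\end{equation}
So the distances do not increase, and summing gives the right inequality in \eqref{eq:sum}. The left one follows from $t_j\sigma_j\geq\rho_j\gamma_j^2\norm{e_j}^2$ and $\gamma_j\geq\tau/2$.
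\end{proof}

\begin{theorem}
\label{thm:conv}
The sequences generated by the PMM have the following properties.
\begin{itemize}
\item[(a)] The sequences $\{(z_k,w_k)\}$, $\{(x_k,d-Cv_k)\}$ and $\{(y_k,Mu_k)\}$ converge to one point $(z^\ast,w^\ast)\in S_e$, and $z^\ast$ solves the dual problem.
\item[(b)] $Mu_k+Cv_k-d\to0$ and $x_k-y_k\to0$.
\item[(c)] $f(u_k)+g(v_k)$ converges to the optimal value of \eqref{eq:problem}.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:descent}, $\{p_k\}$ is bounded and $e_k\to0$. The latter is (b).

Let $p^\ast=(z^\ast,w^\ast)$ be the limit of a subsequence of $\{p_{k-1}\}$. The points
\[
(y_k,Mu_k)=p_{k-1}-(\lambda r_k,s_k/\lambda),\qquad (x_k,d-Cv_k)=(y_k,Mu_k)+(s_k,r_k)
\]
tend to $p^\ast$ along the same subsequence. By \eqref{eq:dh} and \eqref{eq:incl} we have $-Mu_k\in\partial h_1(y_k)$ and $d-Cv_k\in\partial h_2(x_k)$. Both graphs are closed, so $p^\ast\in S_e$. Then $\norm{p_k-p^\ast}$ is nonincreasing and hence tends to $0$, and by the last display all three sequences converge to $p^\ast$. By \eqref{eq:S} there is a saddle point $(u^\ast,v^\ast,z^\ast)$ with $w^\ast=Mu^\ast=d-Cv^\ast$. This proves (a).

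Finally, the subgradient inequalities at $u^\ast$ and at $u_k$ give
\[
\inpr{z^\ast}{Mu^\ast-Mu_k}\leq f(u_k)-f(u^\ast)\leq\inpr{y_k}{Mu^\ast-Mu_k}.
\]
Both ends tend to $0$ by (a), so $f(u_k)\to f(u^\ast)$. The same argument with $g$, $C$, $v_k$ and $x_k$ gives $g(v_k)\to g(v^\ast)$, and (c) follows.
\end{proof}

\section{Complexity results}
\label{sec:complexity}

In this section $d_0$ is the distance from $p_0=(z_0,w_0)$ to $S_e$, and Proposition \ref{prop:descent} is applied at a point $p^\ast\in S_e$ with $\norm{p_0-p^\ast}=d_0$. We begin with the pointwise bound.

\begin{theorem}
\label{thm:point}
For every $k\geq1$ we have $0\in\partial g(v_k)+C^\ast x_k$ and $0\in\partial f(u_k)+M^\ast y_k$, and some index $1\leq i\leq k$ satisfies
\[
\norm{(Mu_i+Cv_i-d,\ x_i-y_i)}\leq\frac{2d_0}{(1-\ov\rho)\tau\sqrt k}.
\]
\end{theorem}

\begin{proof}
The inclusions are \eqref{eq:incl}. For the bound, take the smallest of the $k$ terms on the left of \eqref{eq:sum}.
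\end{proof}

We turn to the ergodic bound. Fix $k\geq1$ and let all sums run over $j=1,\dots,k$. With $\Gamma_k=\sum t_j$ and $\alpha_j=t_j/\Gamma_k$, the ergodic means and errors of \cite{PMM} are
\begin{gather*}
\ov\xi_k=(\ov u_k,\ov v_k,\ov x_k,\ov y_k)=\sum\alpha_j\xi_j,\\
\ov\epsilon^u_k=\sum\alpha_j\inpr{u_j-\ov u_k}{-M^\ast y_j},\qquad
\ov\epsilon^v_k=\sum\alpha_j\inpr{v_j-\ov v_k}{-C^\ast x_j}.
\end{gather*}

\begin{lemma}
\label{lem:transport}
The numbers $\ov\epsilon^u_k$ and $\ov\epsilon^v_k$ are nonnegative, and
\begin{equation}
\label{eq:erg-incl}
0\in\partial_{\ov\epsilon^v_k}g(\ov v_k)+C^\ast\ov x_k,\qquad 0\in\partial_{\ov\epsilon^u_k}f(\ov u_k)+M^\ast\ov y_k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:incl}, $f(u)\geq f(u_j)+\inpr{u-u_j}{-M^\ast y_j}$ for all $u$. Averaging with the weights $\alpha_j$ and using the convexity of $f$, we get
\[
f(u)\geq f(\ov u_k)+\inpr{u-\ov u_k}{-M^\ast\ov y_k}-\ov\epsilon^u_k.
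\]
This is the inclusion for $f$, and the choice $u=\ov u_k\in\dom f$ shows that $\ov\epsilon^u_k\geq0$. The proof for $g$ is the same.
\end{proof}

The ergodic theorem follows from a second use of Lemma \ref{lem:identity}, now with $\xi'=\ov\xi_k$.

\begin{theorem}
\label{thm:erg}
For every $k\geq1$ the inclusions \eqref{eq:erg-incl} hold, and
\begin{gather}
\label{eq:erg-res}
\norm{(M\ov u_k+C\ov v_k-d,\ \ov x_k-\ov y_k)}\leq\frac{4d_0}{k(1-\ov\rho)\tau},\\
\label{eq:erg-eps}
\ov\epsilon^u_k+\ov\epsilon^v_k\leq\frac{2d_0^2}{k(1-\ov\rho)\tau}\left(2+\frac1{1-\ov\rho}\right).
\end{gather}
\end{theorem}

\begin{proof}
The inclusions were shown in Lemma \ref{lem:transport}. Since $P$ and $E$ are affine, \eqref{eq:compact} gives
\[
\ov p:=P(\ov\xi_k)=\sum\alpha_jp_{j-1},\qquad \ov e:=E(\ov\xi_k)=\sum\alpha_je_j=\frac{p_0-p_k}{\Gamma_k}.
\]
By Proposition \ref{prop:descent}, every $p_j$ lies in the closed ball of radius $d_0$ about $p^\ast$. Hence
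\[
\norm{\ov p-p^\ast}\leq d_0,\qquad\norm{\ov e}\leq\frac{2d_0}{\Gamma_k}.
\]
Next we have
\begin{equation}
\label{eq:main}
\begin{aligned}
\ov\epsilon^u_k+\ov\epsilon^v_k=\sum\alpha_jB(\xi_j-\ov\xi_k)
&\leq\sum\alpha_j\inpr{p_{j-1}-\ov p}{e_j-\ov e}\\
&=\sum\alpha_j\sigma_j+\inpr{p^\ast-\ov p}{\ov e}
\leq\frac{d_0^2}{(1-\ov\rho)\Gamma_k}+\frac{2d_0^2}{\Gamma_k}.
\end{aligned}
\end{equation}
The first equality holds because $u_j-\ov u_k$ and $v_j-\ov v_k$ have weighted mean zero. The first inequality is Lemma \ref{lem:identity} together with $Q\geq0$. For the second equality, drop $\ov e$ from the sum, as $p_{j-1}-\ov p$ has weighted mean zero, and write $p_{j-1}-\ov p=(p_{j-1}-p^\ast)+(p^\ast-\ov p)$. The last step uses \eqref{eq:sum} and the Cauchy--Schwarz inequality.

Both bounds now follow from $\Gamma_k\geq k(1-\ov\rho)\tau/2$, which holds by \eqref{eq:compact}.
\end{proof}

Theorem \ref{thm:point} and estimate \eqref{eq:erg-res} bound the pair of residuals by the constants that \cite{PMM} states for each of them. In place of \eqref{eq:erg-eps}, Theorem 4.2 of \cite{PMM} asserts that
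\[
\ov\epsilon^u_k+\ov\epsilon^v_k\leq\frac{8d_0^2\vartheta}{k(1-\ov\rho)\tau},\qquad \vartheta=1+\frac{1}{\tau^2(1-\ov\rho)^2}.
\]
Since $\tau$ and $1-\ov\rho$ lie in $(0,1]$, we have $2+1/(1-\ov\rho)\leq2\vartheta$, so \eqref{eq:erg-eps} implies this bound. All three theorems of \cite{PMM} are thus proved in full.

\begin{remark}
The proof in \cite{PMM} passes through the estimate $4d_0^2/\Gamma_k+2d_0^2/(\tau(1-\ov\rho)\Gamma_k^2)$, which is smaller than the right side of \eqref{eq:main} when $\ov\rho>1/2$ and $k$ is large. A bound of this shape results from keeping the term dropped in \eqref{eq:main}, namely $-\sum\alpha_jQ(e_j-\ov e)=Q(\ov e)-\sum\alpha_jQ(e_j)$. Indeed, $t_j^2\norm{e_j}^2\leq2t_jQ(e_j)$, so the equality in \eqref{eq:fejer} gives $\sum t_j(\sigma_j-Q(e_j))\leq d_0^2/2$. As $Q(\ov e)\leq\frac{3}{2\tau}\norm{\ov e}^2$, we obtain
\[
\ov\epsilon^u_k+\ov\epsilon^v_k\leq\frac{5d_0^2}{2\Gamma_k}+\frac{6d_0^2}{\tau\Gamma_k^2}.
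\]
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:erg} uses that $P$ is the same affine map at every iteration. This holds for the PMM because $\lambda$ is fixed and the subproblems are solved exactly. We make no claim about the variable-parameter and inexact schemes of \cite{PSM,Sicre,MaSi}.
\end{remark}

\section{Applications}
\label{sec:app}

The denoising and compressed sensing problems tested in \cite{PMM} are instances of \eqref{eq:problem} with $f(u)=\frac12\norm{Au-b}^2$ for a linear map $A$, $g$ a positive multiple of $\norm{\cdot}_1$, $M$ the discrete gradient, $C=-I$ and $d=0$. Here $\dom f^\ast$ is a subspace and $\dom g^\ast$ is a cube centered at the origin, so A.2 and A.3 hold. The problem can be written as a feasible convex quadratic program that is bounded below, and hence it has a solution. Proposition \ref{prop:facts}(b),(c) then supplies a multiplier, which gives A.1.

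Most of those experiments use $\lambda=1$ and $\rho_k\in\{1,1.5\}$, so we may take $\tau=1$ and $\ov\rho=1/2$. The best residual after $k$ iterations is then at most $4d_0/\sqrt k$, and the ergodic residual is at most $8d_0/k$. Theorem \ref{thm:erg} bounds $\ov\epsilon^u_k+\ov\epsilon^v_k$ by $16d_0^2/k$, whereas the bound stated in \cite{PMM} is $80d_0^2/k$.

\end{document}
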